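# A sublogarithmic approximation for multileaf collimator field segmentation with minimum monitor units

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonnegative integer intensity map is to be written as a positive combination of multileaf collimator segments (static delivery, no interleaf constraints). Engel determined the smallest total number of monitor units. We attain this minimum in polynomial time with a number of segments that is within a factor $O(\log D/\log\log D)$ of the fewest possible at that total. Here $D\ge4$ is the largest jump within a zero-padded row. The same factor holds for every larger budget of monitor units, and hence for unrestricted segment minimization, where the previous guarantees were logarithmic. The factor is constant if $D$ is polynomially bounded in the largest number of jumps in a row. Any factor $o(\log D/\log\log D)$ would yield a fast test for planted sparse subset sums.

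**Key words:** leaf sequencing, multileaf collimator, IMRT, approximation algorithm, common integer partition

## 1 Introduction

In intensity modulated radiotherapy the fluence of a beam is prescribed by a nonnegative $m\times n$ matrix. A multileaf collimator delivers it as a sequence of segments, each of which exposes one interval in every row for some number of monitor units. The duration of the treatment depends on the total number of monitor units (TNMU) and on the number of segments (NS).

Engel [8] proved a formula for the smallest TNMU and attained it with at most $mn$ segments. He also gave a greedy algorithm that keeps the TNMU minimal and has a small NS in experiments, but he proved no approximation factor for it. Minimizing the NS is strongly NP-hard [2] and APX-hard [3] already for one row, where a factor $24/13$ is achievable [3]. Exact polynomial algorithms are known when the largest entry $h$ is bounded [4, 12].

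For general integer matrices, Luan, Saia and Young [14] obtained factors of about $\log_2h$ and $2\log_2D$, where $D\le h$ is the largest jump within a row. Biedl et al. [5] lowered these to about $\frac{11}{6}\log_4h$ and $\frac{24}{13}\log_2D$. To our knowledge these are the best guarantees so far, and they do not control the TNMU. Their analyses compare with single rows. This cannot give a sublogarithmic factor, because a matrix may need $\ln D$ times as many segments as each of its rows [5, Lemma 4 of the arXiv version].

In this paper we obtain the factor $O(\log D/\log\log D)$ for integer matrices, under any feasible bound on the TNMU. The bound is respected exactly, even when it is Engel's minimum. If $k$ is the optimal NS under the bound and $\rho$ is the largest number of jumps in a row, then we use $O(k+\rho\log D/\log\rho)$ segments.

As in [14], we first segment the rows and then split their coefficients until they agree. We change both steps. The rows are segmented jointly, so that their coefficients have matching orders of magnitude. The splitting uses complete residue systems in place of single digits, so that $O(\rho)$ segments dispose of $\Omega(\log\rho)$ bits of all coefficients. Lattice reduction covers the case of a very small optimum.

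## 2 Mathematical formulation and the main theorem

Logarithms are binary. A *segment* is an $m\times n$ matrix of zeros and ones in which the ones of each row occupy an interval, possibly empty. A *segmentation* of $A$ is a representation $A=\sum_{\kappa=1}^k u_\kappa S_\kappa$ with segments $S_\kappa$ and real coefficients $u_\kappa>0$. Its NS is $k$ and its TNMU is $\sum_\kappa u_\kappa$. It is *integer* if all $u_\kappa$ are integers.

Throughout, $A$ is a nonzero matrix of nonnegative integers. Put $a_{i,0}=a_{i,n+1}=0$ and

$$d_{ij}=a_{ij}-a_{i,j-1},\qquad c_i(A)=\sum_{j=1}^{n+1}\max\{0,d_{ij}\},\qquad c(A)=\max_i c_i(A).$$

Let $D=\max|d_{ij}|$, and let $\rho\ge2$ be the largest number of nonzero $d_{ij}$ in one row.

Engel's theorem [8, Theorem 1] says that the smallest TNMU is $c(A)$. His proof constructs, in polynomial time, an integer segmentation with this TNMU and at most $mn$ segments.

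For $U\ge c(A)$ let $k_U$ be the smallest NS of a segmentation with TNMU at most $U$. Let $k_\infty$ be the smallest NS without a bound. Real coefficients are allowed in both optima.

**Theorem 1.** *There is a deterministic algorithm, polynomial in the binary input length, which for given $A$ and a given integer $U\ge c(A)$ computes an integer segmentation with TNMU at most $U$ and with*

a) $\mathrm{NS}=O\!\left(k_U+\rho\,\dfrac{\log D}{\log\rho}\right)$,

b) $\mathrm{NS}=O\big(k_\infty^4\log^3(2k_\infty)\big)$,

c) $\mathrm{NS}=O\!\left(\dfrac{\log D}{\log\log D}\right)\cdot k_U$ *if $D\ge4$.*

*The implied constants are absolute.*

We begin with some simple observations. A segment contributes to at most two differences in a row, and the differences of a row add up to zero. Hence

$$\rho\le2k_\infty\le2k_U,\qquad c(A)\le\rho D/2.\tag{1}$$

By Engel's theorem, $k_U\le\min\{mn,c(A)\}$. The coefficient of a nonzero segment is at most $\max a_{ij}\le c(A)$. So $k_U=k_\infty$ for $U\ge c(A)^2$, and we may replace $U$ by $\min\{U,c(A)^2\}$. Then

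$$L:=\lfloor\log U\rfloor+1=O(\log\rho+\log D).\tag{2}$$

A *list* is a finite multiset of positive numbers, which are integers unless we say otherwise. A list $W$ *refines* $X$ if $W$ arises from $X$ by splitting members into positive summands.

Suppose that each row $i$ has a segmentation with coefficient list $X_i$, and that one list $W$ refines all the $X_i$. Then $A$ has a segmentation with coefficient list $W$: in row $i$, each member of $W$ takes the interval of the member of $X_i$ from which it came.

The *class* of a positive integer $x$ is $\lfloor\log x\rfloor$. Let $\#_s(X)$ be the number of members of $X$ in class $s$. The *width* of a family of lists is

$$K(X_1,\dots,X_m)=\sum_{s\ge0}\max_i\#_s(X_i).$$

## 3 Minimizing the number of segments

First we show that lists of small width have a short common refinement. Finding a shortest one is the minimum common integer partition problem [6]. Jones and Carlsson [11] determined a shortest list that refines all lists of a given sum and length, whereas ours depends on the classes that occur. The pairing of residues below is the constant-sum case of a theorem of Hall [10].

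**Lemma 2.** *Let $X_1,\dots,X_m$ be lists of width $K$, each with sum $U$ and at most $R$ members, where $R\ge2$. Put $L=\lfloor\log U\rfloor+1$. A common refinement with $O(K+RL/\log R)$ members can be computed in time polynomial in $m,R,L$.*

*Proof.* Put $b=\lceil\frac14\log R\rceil$ and $B=2^b$. For $s\ge0$ let

$$\mu_s=\lceil2^{s-1}\rceil,\qquad\varepsilon_s=\lceil2^{s-b-1}\rceil,\qquad B_s=\mu_s/\varepsilon_s\le B.$$

All these numbers are powers of two.

*Step 1: few significant bits.* Treat each member $x$ as follows. For $t=b,2b,\dots$, as long as the current $x$ is at least $2^{t+2}$, split off $2^t+(x\bmod2^t)$. At the start of stage $t$ the current $x$ is divisible by $2^{t-b}$. Therefore, afterwards,

$$\text{every member of class }s\text{ is divisible by }\varepsilon_s.\tag{3}$$

If the last split occurs at stage $t$, then the remainder exceeds $2^{t+1}$ and less than $2^{t+2}$ was removed in total. So the class of $x$ drops by at most 2. The removed pieces lie in the classes $b,2b,\dots$, with at most $R$ per class and list. The new width is thus at most $3K+RL/b$.

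*Step 2: a top class.* For all $s\ge0$ put $N_s=B^2+\max_i\#_s(X_i)$. Let $\sigma\ge0$ be maximal with

$$\sum_{s<\sigma}N_s2^s\le U/42,\tag{4}$$

and put $M=\sum_{s\le\sigma}N_s$. Then $\sigma\le L$, $M=O(K+RL/b+B^2L)$ and $U<42\cdot2^\sigma M$.

If $\sigma=0$, output $U$ ones. Otherwise split every member $x$ of class above $\sigma$ into $2^\sigma+(x\bmod2^\sigma)$ and copies of $2^\sigma$. This preserves (3). Redefine $N_\sigma=\lfloor U/2^\sigma\rfloor\le42M$. Now each list has at most $N_s$ members in class $s\le\sigma$, and none in higher classes.

*Step 3: residue systems.* A *kit* of class $s$ consists of two copies of each of $\varepsilon_s,2\varepsilon_s,\dots,(B_s-1)\varepsilon_s$. Its members can be merged in pairs into $B_s-1$ copies of $\mu_s$.

Consider a *bundle* of $B_s$ equal numbers $x$ of class $s$. For $r\in\{0,\dots,B_s-1\}$ choose $r'$ in the same set with $r+r'\equiv x/\varepsilon_s\pmod{B_s}$. The map $r\mapsto r'$ is a permutation. The number $x-r\varepsilon_s-r'\varepsilon_s$ is a multiple of $\mu_s$ in $[0,4\mu_s)$. So the bundle splits into one kit and at most $4B_s$ copies of $\mu_s$.

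In each list form as many bundles as possible and split them in this way. By (3), class $s$ contains at most $2B_s$ different values, so at most $2B_s^2$ of its members are left over. Split these into at most $8B_s^3$ copies of $\varepsilon_s$.

*Step 4: the common list.* For every $s\le\sigma$, put into $W$ exactly $\lfloor N_s/B_s\rfloor$ kits of class $s$ and $8B_s^3$ copies of $\varepsilon_s$. For every $s<\sigma$, add $4N_s$ copies of $\mu_s$. We have $\sum_{s\le\sigma}\mu_s=2^\sigma$ and $B^2\le N_{\sigma-1}$. By (4), the sum so far is at most

$$\frac U2+5\sum_{s<\sigma}N_s2^s+8B^22^\sigma\le\frac U2+21\sum_{s<\sigma}N_s2^s\le U.$$

Complete the sum to $U$ with copies of $\mu_\sigma$ and distinct smaller powers of two. Then $|W|=O(M+B^3L)$, which is the claimed bound because $B^3=O(R^{3/4})$.

Fix a list, split as in Step 3. All its pieces, except the copies of $\mu_\sigma$ coming from bundles of class $\sigma$, have been provided in $W$. Remove these matched pieces on both sides, and merge the unused kits of $W$. The rest of $W$ consists of powers of two not exceeding $\mu_\sigma$, and it has the same sum as the unmatched copies of $\mu_\sigma$. In nonincreasing order, its partial sums pass through every multiple of $\mu_\sigma$ up to that sum. Hence $W$ refines the list. □

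It remains to find row segmentations of small width. We first treat one sequence $b=(b_0,\dots,b_r)$ of nonnegative integers with $b_0=b_r=0$. Let $c(b)$ be the sum of its ascents. Let $Z(b)$ be the list containing

- $b_j-b_{j-1}$ for every $j$ with $b_j>b_{j-1}$,
- $\min\{b_{j-1}-b_j,\,b_j\}$ for every $j$ with $b_{j-1}>b_j>0$.

As a smooth substitute for $\#_s$ we use

$$\varphi_s(x)=\min\{x/2^s,\,2^s/x\},\qquad\varphi_s(X)=\sum_{x\in X}\varphi_s(x).$$

Clearly

$$\tfrac12\#_s(X)\le\varphi_s(X)\le\sum_{t\ge0}2^{1-|s-t|}\#_t(X).\tag{5}$$

**Lemma 3.** *In polynomial time one can find a segmentation of $b$ whose coefficient list $X$ has sum $c(b)$ and satisfies $|X|\le2|Z(b)|$ and $\varphi_s(X)=O(\varphi_s(Z(b)))$ for all $s$.*

*Proof.* Sweep from left to right, keeping open *chunks* whose sizes add up to the current entry. At an ascent by $x$, open a chunk of size $x$. At a descent by $x$, close chunks of total size $x$, after cutting some of them if necessary. The parts of a cut chunk keep its starting position. The closed chunks form a segmentation with TNMU $c(b)$.

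At a descent to height 0 all chunks are closed. Consider a descent by $x$ to a height $h>0$. Let $y$ be the size of a largest open chunk, and put $z=\min\{x,h,y\}$ and $g=\lfloor z/4\rfloor$. Lay the other open chunks side by side on $[0,x+h-y]$. Call their ends, including $0$ and $x+h-y$, breakpoints.

The window $[x-y+g,\,x-g]$ meets $[0,x+h-y]$. If it contains a breakpoint, let $\theta$ be one. Otherwise the window lies inside a chunk, and we cut this chunk at $\theta=x-2g$. In both cases close everything to the left of $\theta$, together with a part of size $x-\theta\in[g,y-g]$ of the largest chunk.

At most two chunks are cut into two positive parts, which gives the bound on $|X|$. Each such part has size at least $\max\{1,g\}\ge z/7$. One part is closed, the other stays open, and neither exceeds $y$. So the smaller part lies in $[z/7,z]$.

Fix $\varphi=\varphi_s$. The function $\varphi(w)/w$ is nonincreasing and $w\varphi(w)$ is nondecreasing. For $w\le w'$ this gives

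$$\varphi(w')-\varphi(w+w')\le\frac{w}{w+w'}\,\varphi(w')\le\varphi(w).$$

Thus a cut with smaller part $w$ raises the total $\varphi$-value of all chunks by at most $2\varphi(w)\le14\varphi(z)$. The descent raises it by at most $28\varphi(z)$.

If $\min\{x,h\}\le56z$, this increase is at most $28\cdot56\,\varphi(\min\{x,h\})$. Otherwise $z=y$ and $x>56y$. The chunks closed at this descent then have $\varphi$-value at least $(x/y)\varphi(y)\ge56\varphi(z)$, which is at least twice the increase. Every chunk is closed only once, so summation gives

$$\varphi(X)\le28\cdot56\,\varphi(Z(b))+\tfrac12\varphi(X).\qquad\square$$

Applying Lemma 3 directly to the rows is not enough. A small jump can also be produced by ending one large interval and starting another, and many deep valleys can share one small interval. The next construction makes these alternatives explicit.

**Gaps of a row.** Fix a row $i$, including its two boundary zeros, and contract every block of equal neighbours to one entry. This gives $a_0=0,a_1,\dots,a_r=0$ with $r\le\rho$. Segmentations carry over in both directions by deleting or duplicating columns.

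A *gap* is a pair $G=(p,q)$ with $0\le p<q\le r$ and

$$a_j>4\max\{a_p,a_q\}\qquad\text{for all }p<j<q.$$

We regard it as an open real interval. It is *short* if $q=p+1$, and *long* otherwise. Two gaps are disjoint or nested, since $p<p'<q<q'$ would give both $a_{p'}>4a_q$ and $a_q>4a_{p'}$.

So the gaps form a forest under inclusion. The roots are the pairs of consecutive zeros, and the leaves are the $r$ short gaps. A long gap $(p,q)$ has children $(j_0,j_1),\dots,(j_{\nu-1},j_\nu)$ with $j_0=p$, $j_\nu=q$ and $\nu\ge2$. In particular, there are fewer than $2\rho$ gaps. We call $j_1,\dots,j_{\nu-1}$ the *division points* of $(p,q)$. A long gap is the smallest gap containing any given one of its division points.

A division point $j_\lambda$ is a *pit* if $a_{j_{\lambda-1}}>4a_{j_\lambda}$.

For a gap $G=(p,q)$ put $\beta_G=\max\{a_p,a_q\}$, $\tau_G=|a_p-a_q|$ and

$$E_G=\{0,\beta_G\}\cup\{2^s:s\ge0,\ \tau_G\le2^s\le\beta_G\}.$$

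A *choice* for the row selects some $e_G\in E_G$ for every gap. The *size* of $G$ is then $y_G=e_G+\tau_G\le2\beta_G$. The *excess* of the choice is the sum of the $e_G$ over the short gaps.

**Lemma 4.** *For every choice one can compute in polynomial time a segmentation of row $i$ whose coefficient list $X$ has at most $8\rho$ members and whose TNMU is $c_i(A)$ plus the excess. Moreover, $\varphi_s(X)=O(\varphi_s(Y))$ for all $s$, where $Y$ is the list of the positive sizes $y_G$ and of the values $a_j$ at the pits.*

*Proof.* Put $\ell_G=\beta_G+e_G$, so that $\ell_G=0$ for the roots. Extend the row by inserting an auxiliary column of height $\ell_H$ into every short gap $H$.

For a long gap $G=(p,q)$ with children $H_1,\dots,H_\nu$, let $b^G$ arise from

$$\ell_{H_1},\ a_{j_1},\ \ell_{H_2},\ \dots,\ a_{j_{\nu-1}},\ \ell_{H_\nu}$$

by subtracting $\ell_G$ from every term and adding a zero at each end. Every displayed term exceeds $4\beta_G\ge2\ell_G$, so it keeps more than half of its value.

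Let the term of a child $H$ stand for all columns inside $H$, including auxiliary ones. Then the sequences $b^G$ add up to the extended row, because the levels $\ell_G$ telescope along nested gaps.

Write $\operatorname{up}(G)=\ell_G-a_p$. Then $c(b^G)=\sum_\lambda\operatorname{up}(H_\lambda)-\operatorname{up}(G)$. Hence $\sum_Gc(b^G)$ is the sum of $\operatorname{up}(H)$ over the short gaps, which is $c_i(A)$ plus the excess. Apply Lemma 3 to every $b^G$ and delete the auxiliary columns. This gives a segmentation of the row with the required TNMU.

A child $H=(p',q')$ of $G$ contributes at most one ascent and one descent to $Z(b^G)$. The numbers $\ell_H-a_{p'}$ and $\ell_H-a_{q'}$ are $e_H$ and $y_H$ in some order. Since $e_H=0$ or $e_H\ge\tau_H$, each of them is zero or lies in $[y_H/2,y_H]$. For the first child the ascent is $\ell_H-\ell_G$ instead. It also lies in $[y_H/2,y_H]$, because $y_H=\ell_H-a_p$ and $a_p\le\ell_G<\ell_H/2$.

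The descent of the last child ends at 0 and contributes nothing. Any other descent has size $\ell_H-a_{q'}$ and ends at a height in $[a_{q'}/2,a_{q'}]$.

- If $q'$ is a pit, the descent exceeds $3a_{q'}$, so the contribution lies in $[a_{q'}/2,a_{q'}]$.
- Otherwise $y_H\le2\beta_H\le8a_{q'}$, so the contribution lies in $[y_H/16,y_H]$.

Thus the lists $Z(b^G)$ have at most $4\rho$ members in total. Each is within a factor 16 of a member of $Y$, and no member of $Y$ is used more than twice. Lemma 3 completes the proof. □

For the analysis, fix a *reference segmentation* of $A$ with TNMU at most $U$ and coefficients $u_1,\dots,u_{k_U}$. Put $f_{-1}=0$ and

$$f_t=2^{-t}\sum_{\kappa:\ u_\kappa\le2^{t+3}}u_\kappa\qquad(t\ge0).$$

These numbers do not depend on the row. Summing a geometric series for each $u_\kappa$ gives

$$\sum_tf_t\le16k_U.\tag{6}$$

A *$t$-hill* of a row is a maximal interval of indices with $a_j\ge2^{t-1}$ that contains an entry from $[2^t,2^{t+3})$.

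**Lemma 5.** *A row has at most $2f_t$ $t$-hills, and at most $2f_{t+2}$ pits with a value of class $t$.*

*Proof.* In a $t$-hill take $j$ with $2^t\le a_j<2^{t+3}$, and let $j'$ be the first index after the hill. The reference intervals containing $j$ but not $j'$ have coefficients at most $a_j$, with a total of at least $a_j-a_{j'}>2^{t-1}$. They end in the hill, so different hills use different intervals. This proves the first bound.

Let $q'$ be a pit with a value of class $t$. It is the right end of a child $H=(p',q')$ of a gap $G=(p,q)$ with $q'<q$. Let $p''$ be the last index before $q'$ with $a_{p''}\le4a_{q'}$. Then $p\le p''<p'$. So $(p'',q')$ lies strictly between $H$ and $G$ under inclusion, and it is not a gap.

Hence some $j\in(p'',q')$ has $a_j\le16a_{q'}<2^{t+5}$. All entries inside $(p'',q')$ exceed $4a_{q'}\ge2^{t+2}$, while $a_{q'}<2^{t+1}$. Therefore a $(t+2)$-hill ends at $q'-1$, and different pits give different hills. □

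**Lemma 6.** *Every row $i$ has a choice with excess at most $U-c_i(A)$ in which, for each $t\ge0$, at most $6f_t+2f_{t-1}$ gaps have a size of class $t$.*

*Proof.* We first make a provisional choice. If $\tau_G=0$, put $e_G=0$. Otherwise say that a reference interval *separates* $G=(p,q)$ if it contains exactly one of $p,q$. The separating intervals have total coefficient at least $\tau_G$. Let $w\le\beta_G$ be their largest coefficient.

If $w<4\tau_G$, put $e_G=0$. If $w\ge4\tau_G$, let $e_G$ be the power of two in $(w/4,w/2]$, so that $\tau_G<e_G\le w-\tau_G$. In both cases the separating coefficients are at most $4y_G$ each and at least $y_G$ in total. An interval separates at most two members of a family of disjoint gaps. Consequently,

$$\text{at most }2f_t\text{ pairwise disjoint gaps have a provisional size of class }t.\tag{7}$$

For a short gap $G=(j-1,j)$, let $\alpha_j$ be the total coefficient of the reference intervals starting at $j$, and $\omega_j$ that of those ending at $j-1$. Then $\alpha_j-\omega_j=a_j-a_{j-1}$, whence

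$$U\ge\sum_j\alpha_j=c_i(A)+\sum_j\min\{\alpha_j,\omega_j\}.$$

Since $\min\{\alpha_j,\omega_j\}\ge\max\{0,w-\tau_G\}\ge e_G$, the excess is at most $U-c_i(A)$.

Nested gaps are not controlled by (7), so we now modify the choice on long gaps. Go through the long gaps with $\tau_G>0$ in order of decreasing length. If $G$ is unmarked at its turn, call it a *leader*. Among the long gaps whose provisional size has the same class as that of $G$, choose an inclusion-minimal one $G^*\subseteq G$. Mark all gaps $H$ with $G^*\subseteq H\subsetneq G$. At the end, reset $e_H=\beta_H$ for every marked $H$. The excess does not change.

The paths from $G$ to $G^*$ in the forest are pairwise vertex-disjoint: if a later path met an earlier one, its leader would already have been marked. Hence each gap has at most one marked child. Also, the gaps $G^*$ belonging to the leaders of one class are distinct and minimal, and so they are disjoint. By (7), at most $2f_t$ leaders and at most $2f_t$ short gaps have a size of class $t$.

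Now let $H$ be marked, with parent $G$ and with $\beta_H$ of class $t$. Then $\beta_H=a_j$ for a division point $j$ of $G$. The index $j$ lies in a $t$-hill, and this hill lies inside $G$ because $\beta_G<a_j/4<2^{t-1}$. So $G$ is the smallest gap containing the hill. Thus the hill determines $G$, and $G$ determines $H$.

By Lemma 5 there are at most $2f_t$ such $H$. Since $\beta_H\le y_H\le2\beta_H$, at most $2f_t+2f_{t-1}$ marked gaps have a size of class $t$. All gaps not yet counted have size 0. □

Good choices can be found without knowing the reference segmentation.

**Lemma 7.** *In polynomial time one can compute segmentations of the rows whose coefficient lists each have sum $U$ and at most $9\rho$ members, and together have width $O(k_U+L)$.*

*Proof.* All sizes are at most $2U$, so their classes lie in $\{0,\dots,L\}$. Introduce variables $N_t\ge0$ for these classes, and $z_{iGe}\ge0$ for each row $i$, each of its gaps $G$ and each $e\in E_G$. Minimize $\sum_tN_t$ subject to

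$$\begin{aligned}
\sum_{e}z_{iGe}&=1&&\text{for all }i,G,\\
\sum_{G\text{ short}}\ \sum_e e\,z_{iGe}&\le U-c_i(A)&&\text{for all }i,\\
\sum_{G,e:\ 2^t\le e+\tau_G<2^{t+1}}z_{iGe}&\le N_t&&\text{for all }i,t.
\end{aligned}\tag{8}$$

By Lemma 6 and (6), the optimum of this linear program is at most $128k_U$. Take an optimal solution and round every $N_t$ up.

For a single row, minimizing the excess is now a minimum cost flow problem. Each gap sends one unit, through one of its options $e$, to the class of $e+\tau_G$. Class $t$ has capacity $\lceil N_t\rceil$, and options of size 0 use no capacity. Since the capacities are integers, an integral optimum can be computed. It is a choice with excess at most $U-c_i(A)$ and with at most $\lceil N_t\rceil$ sizes of class $t$.

Let $X_i$ and $Y_i$ be the lists of Lemma 4 for this choice. By Lemma 5, $\#_t(Y_i)\le\lceil N_t\rceil+2f_{t+2}$ for every $i$. Therefore (5) and (6) give

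$$K(X_1,\dots,X_m)=O\Big(\sum_s\sum_{t\le L}2^{-|s-t|}\big(\lceil N_t\rceil+2f_{t+2}\big)\Big)=O(k_U+L).$$

If the sum of $X_i$ is below $U$, add the difference as one more coefficient with an empty interval. This raises the width by at most $L$. □

Lemmas 2 and 7 give a good factor unless the optimum is very small compared with $\log D$. For that case we adapt the decomposition technique of Frank and Tardos [9].

Write $\|\xi\|$ for the distance from $\xi$ to the nearest integer. We use [13, Proposition 1.39]: given rationals $\xi_1,\dots,\xi_r$ and $0<\varepsilon<1$, one can find in polynomial time an integer $\gamma$ with

$$1\le\gamma\le2^{r(r+1)/4}\varepsilon^{-r},\qquad\|\gamma\xi_j\|\le\varepsilon\quad(j=1,\dots,r).\tag{9}$$

For $r=0$ we take $\gamma=1$.

**Theorem 8.** *An integer segmentation with TNMU $c(A)$ and $O(k_\infty^4\log^3(2k_\infty))$ segments can be computed in polynomial time.*

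*Proof.* Let $k=k_\infty$. In each row take all intervals $[l,r]$ that are a maximal interval of $\{j:a_j\ge\lambda\}$ for some $\lambda>0$. Give $[l,r]$ the coefficient $\min_{l\le j\le r}a_j-\max\{a_{l-1},a_{r+1}\}$, which is the length of its range of levels $\lambda$. Integration over $\lambda$ shows that this is a segmentation of the row with TNMU $c_i(A)$.

In the contracted row each interval is determined by a position of its minimum, so there are at most $\rho-1$ intervals. Add the coefficient $c(A)-c_i(A)$, if positive, with an empty interval. We obtain $m$ lists, each with sum $c(A)$ and at most $\rho$ members. Concatenate them to a vector $x^0$.

A *relation* of a vector $x$ is a valid equation $\sum_{j\in J}\pm x_j=0$ with $J\ne\emptyset$. Its *length* is $|J|$.

Let $u_1,\dots,u_k$ be the coefficients of a shortest segmentation. Every difference of two entries is a combination of them with factors in $\{-1,0,1\}$. The same holds for $c_i(A)$, since an interval adds its coefficient to one difference and subtracts it from another. So every coordinate of $x^0$ is a combination with factors in $\{-2,\dots,2\}$, and any $T$ coordinates have at most $(4T+1)^k$ distinct subset sums. By the pigeonhole principle there is a $T=O(k\log(2k))$ with $T\ge2\rho$ such that

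$$\text{every set of }T\text{ indices supports a relation of }x^0.\tag{10}$$

Put $\varepsilon=1/(2T^2)$ and $x=x^0$. While $x\ne0$, perform the following round.

1. Put $\xi=x/\max_jx_j$ and $J=\emptyset$.
2. Find $\gamma$ by (9) for the numbers $\xi_j$, $j\in J$. If some index $j$ has $\|\gamma\xi_j\|>T\varepsilon$, add it to $J$ and repeat this step.
3. Let $v$ be the integer vector nearest to $\gamma\xi$. Put $\lambda=\min\{x_j/v_j:v_j>0\}$ and replace $x$ by $x-\lambda v$.

We claim that $|J|$ stays below $T$, and that every relation of $x$ of length at most $T$ also holds for $v$, and hence for all later vectors $x$. Assume this for the earlier rounds. As long as $|J|<T$, a newly added $\xi_j$ is neither zero nor a signed sum of some of the earlier ones, because that would imply $\|\gamma\xi_j\|\le T\varepsilon$. So $J$ supports no relation of $x$, and by (10) it never reaches size $T$.

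When Step 2 ends, $v$ is within $T\varepsilon$ of $\gamma\xi$ in each coordinate. The left side of a relation of length at most $T$, evaluated at $v$, is thus an integer of absolute value at most $T^2\varepsilon=\frac12$. This proves the claim.

We have $v\ne0$ and $0\le v_j\le\gamma=2^{O(T^2)}$, and $x_j=0$ implies $v_j=0$. So $\lambda>0$, the vector $x$ stays nonnegative, and every round creates a new zero coordinate.

Suppose there were $T$ rounds, and pick one new zero from each. By (10) these indices support a relation, which holds in all rounds. Just before the last of its coordinates becomes zero, it has exactly one nonzero term. This is impossible.

Thus $x^0$ is a positive rational combination of fewer than $T$ vectors $v$. Equality of two list sums is a relation of length at most $2\rho\le T$. So each $v$, with its zeros omitted, consists of $m$ lists with a common sum $2^{O(T^2)}$ and at most $\rho$ members each. Their width is $O(\rho T^2)$, and Lemma 2 gives a common refinement with $O(\rho T^2)$ members.

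Multiply each refinement by its $\lambda$ and take the union. This is a rational common refinement of the original lists. It gives a segmentation $A=\sum_\nu w_\nu S_\nu$ with TNMU $c(A)$ and $O(\rho T^3)$ segments.

The matrix $A'=A-\sum_\nu\lfloor w_\nu\rfloor S_\nu$ is nonnegative and integer. By Engel's theorem, $c(A')\le\sum_\nu(w_\nu-\lfloor w_\nu\rfloor)$, and $A'$ has an integer segmentation with TNMU $c(A')$, hence with at most $c(A')$ segments. So we can make all coefficients integers without increasing the TNMU, while at most doubling the NS.

Since $k$ is unknown, we try $T=2\rho,2\rho+1,\dots$ and abandon a trial if $|J|$ or the number of rounds reaches $T$. Property (10) was needed only to exclude these two events. So every completed trial is correct, and some trial with $T=O(k\log(2k))$ is completed. By (1), $\rho T^3=O(k^4\log^3(2k))$. Finally, $k\le mn$, and a round multiplies the common denominator of $x$ by at most $2^{O(T^2)}$. Hence the time is polynomial. □

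We now put the parts together.

**Segmentation algorithm with TNMU bound $U$:**

- Replace $U$ by $\min\{U,c(A)^2\}$.
- Solve (8), round the solution, and segment the rows as in Lemma 7.
- Refine the coefficient lists by Lemma 2 and assemble a segmentation of $A$.
- Compute a second segmentation by Theorem 8.
- Output the one with fewer segments.

*Proof of Theorem 1.* Both candidates are integer, have TNMU at most $U$, and are found in polynomial time. By Lemmas 2 and 7 the first has $O(k_U+\rho L/\log\rho)$ segments. With (1) and (2) this gives a). Theorem 8 gives b).

For c) put $k=k_U$. Since $2\le\rho\le2k$, part a) implies

$$\frac{\mathrm{NS}}k=O\Big(1+\frac{\log D}{\log(2k)}\Big).\tag{11}$$

This proves c) if $k\ge(\log D)^{1/5}$. Otherwise b) gives $\mathrm{NS}/k=O(k^4)=O((\log D)^{4/5})$, which again proves c). □

## 4 Results

The table compares the proved guarantees for integer matrices with arbitrarily many rows. Lower order terms are omitted for [5] and [14].

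| Algorithm | TNMU | NS at most |
|---|---|---|
| Engel [8, Theorem 1] | $c(A)$ | $mn$ |
| Luan et al. [14] | not controlled | $\min\{\log h,\ 2\log D\}\cdot k_\infty$ |
| Biedl et al. [5] | not controlled | $\min\{\frac{11}{12}\log h,\ \frac{24}{13}\log D\}\cdot k_\infty$ |
| Theorem 1, $U=c(A)$ | $c(A)$ | $O(\log D/\log\log D)\cdot k_{c(A)}$ |
| Theorem 1, $U=c(A)^2$ | at most $c(A)^2$ | $O(\log D/\log\log D)\cdot k_\infty$ |

By (1) and (11), our factor is $O(C)$ whenever $D\le\rho^C$ with $C\ge1$. The earlier factors are still of order $\log D$ on these matrices.

We also give conditional evidence that the order in Theorem 1 c) cannot be improved. Fix $\delta\in(0,1]$ and a positive integer $t$. For $N\to\infty$ put $\ell=\lceil N^\delta\rceil$ and $Q=2^\ell$, and consider two random sequences of $\ell N^2$ numbers in $\{0,\dots,Q-1\}$.

- In the *uniform* sequence all terms are independent and uniform.
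- For the *planted* sequence, one hidden $t\times N$ table $(w_{rj})$ is drawn uniformly. Each term is $\sum_{r=1}^tw_{r,j_r}\bmod Q$ with fresh uniform indices $j_1,\dots,j_t$.

Telling them apart is a relative of the planted $t$-SUM problem [1] at very low density. We know no polynomial test whose exponent stays bounded as $t$ grows.

**Theorem 9.** *Suppose that a polynomial algorithm always finds an integer segmentation, of any TNMU, with at most $o(\log D/\log\log D)\cdot k_{c(A)}$ segments. Then there is a constant $C$ such that, for all fixed $\delta$ and $t$, the two sequences can be distinguished in time $O(N^C)$ with error probability tending to 0.*

*Proof.* Distribute the terms $y$ over $\ell$ rows of the form $(y_1+tQ,\,0,\,y_2+tQ,\,0,\dots)$ with $n=2N^2$ columns. Add one row whose only nonzero entry is $U=3tN^2Q$. Then $c(A)=D=U$, so $\log D/\log\log D=O(\ell/\log N)$.

Consider the planted case. By the Chernoff bound, with probability at least $1-\ell tNe^{-N/3}$ no row uses a table position more than $2N$ times. Take $2N$ copies of every $w_{rj}$, $tN^2$ copies of $Q$, and one further number that completes the sum to $U$.

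Each entry $y+tQ$ is the sum of its $t$ table entries and at most $t$ copies of $Q$. So these coefficients realize every row, and $k_{c(A)}\le3tN^2+1$. The algorithm therefore returns $o(\ell N^2/\log N)$ segments.

For $N\ge\max\{t,2\}$, the number of our matrices that have an integer segmentation with at most $\kappa$ segments is at most

$$\big((U+1)\,n^{2(\ell+1)}\big)^\kappa\le2^{18\kappa\ell\log N}.$$

In the uniform case there are $2^{\ell^2N^2}$ equally likely matrices. With probability tending to 1, more than $\ell N^2/(36\log N)$ segments are then necessary. The test compares the returned NS with this threshold. The matrix has $O(N^4)$ bits for every fixed $t$, which gives the time bound. □

## 5 Concluding remarks

The improvement is asymptotic. The constants in our proofs are large and we have made no numerical tests, so we do not claim that the algorithm beats the greedy method of [8] at clinical sizes. Interleaf collision and tongue-and-groove constraints are not covered.

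Theorem 9 gives optimality only under the average-case assumption that no such test exists. We do not know whether a constant factor can be excluded assuming only $\mathrm P\ne\mathrm{NP}$. This question is also of interest for a single column, where the exact problem is NP-complete [7].

## References

[1] S. Agrawal, S. Saha, N.I. Schwartzbach, A. Vanukuri, P.N. Vasudevan, $k$-SUM in the sparse regime, arXiv:2304.01787 (2023).

[2] D. Baatar, H.W. Hamacher, M. Ehrgott, G.J. Woeginger, Decomposition of integer matrices and multileaf collimator sequencing, Discrete Appl. Math. 152 (2005) 6–34.

[3] N. Bansal, D.Z. Chen, D. Coppersmith, X.S. Hu, S. Luan, E. Misiołek, B. Schieber, C. Wang, Shape rectangularization problems in intensity-modulated radiation therapy, Algorithmica 60 (2011) 421–450.

[4] T. Biedl, S. Durocher, C. Engelbeen, S. Fiorini, M. Young, Faster optimal algorithms for segment minimization with small maximal value, Discrete Appl. Math. 161 (2013) 317–329.

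[5] T. Biedl, S. Durocher, H.H. Hoos, S. Luan, J. Saia, M. Young, A note on improving the performance of approximation algorithms for radiation therapy, Inform. Process. Lett. 111 (2011) 326–333; longer version arXiv:0905.4930.

[6] X. Chen, L. Liu, Z. Liu, T. Jiang, On the minimum common integer partition problem, ACM Trans. Algorithms 5 (2008).

[7] M.J. Collins, D. Kempe, J. Saia, M. Young, Nonnegative integral subset representations of integer sets, Inform. Process. Lett. 101 (2007) 129–133.

[8] K. Engel, A new algorithm for optimal multileaf collimator field segmentation, Discrete Appl. Math. 152 (2005) 35–51; numbering as in the preprint of March 2003.

[9] A. Frank, É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica 7 (1987) 49–65.

[10] M. Hall, Jr., A combinatorial problem on abelian groups, Proc. Amer. Math. Soc. 3 (1952) 584–587.

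[11] B. Jones, J.G. Carlsson, Minimum size generating partitions and their application to demand fulfillment optimization problems, arXiv:1909.09363 (2019).

[12] T. Kalinowski, The complexity of minimizing the number of shape matrices subject to minimal beam-on time in multileaf collimator field decomposition with bounded fluence, Discrete Appl. Math. 157 (2009) 2089–2104.

[13] A.K. Lenstra, H.W. Lenstra, Jr., L. Lovász, Factoring polynomials with rational coefficients, Math. Ann. 261 (1982) 515–534.

[14] S. Luan, J. Saia, M. Young, Approximation algorithms for minimizing segments in radiation therapy, Inform. Process. Lett. 101 (2007) 239–244.
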